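# Exact Generalization Error and Sharp Sample Thresholds for Canonicalization and Group Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonicalization and group averaging each turn a base function class into an invariant one. For least squares over spherical polynomials of degree $k$ and a finite group, Tahmasebi & Jegelka (2025) bound the error of both methods by a multiple of $\sigma^2p/n$ plus an approximation term, where $p$ is the model dimension. We determine the error itself, and the sample size from which such a bound holds. Our results cover group averaging over any compact group, and polyhedral canonicalizations such as sorting, Gram–Schmidt and diagonalization. Each model has an explicit integer index $\nu$. When $\nu\ge1$, there is a threshold of order $p\,(k/\log k)^\nu$. Above it, the expected excess error is $(1+o(1))\sigma^2p/n$ for sufficiently regular targets. Below it, the error grows exponentially, and we find the order of the exponent. It follows that the earlier bound for canonicalization fails on a polynomially wide range of sample sizes. We also locate the point where the true errors of the two methods cross, and show that for continuous groups canonicalization can converge polynomially more slowly even with the best degree.

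## 1 Introduction

Many regression targets are unchanged by a known group of transformations, and a learner can exploit this by fitting only invariant functions. Two constructions provide such functions from an arbitrary base class. Group averaging integrates a base function over each orbit. Canonicalization evaluates it at one chosen point of the orbit (Kaba et al., 2023).

Tahmasebi & Jegelka (2025) compared the two for a finite group, with polynomials of degree at most $k$ on $S^{d-1}$ as the base class. Their main result (Theorem 6 in the review version, whose numbering we follow) states that, with probability 90%, empirical risk minimization (ERM) satisfies

$$\|\widehat f_{\rm CAN}-f^\star\|^2\lesssim \frac{\sigma^2p_{\rm CAN}}{n}+k^{-2\beta},\qquad \|\widehat f_{\rm GA}-f^\star\|^2\lesssim \frac{\sigma^2p_{\rm GA}}{n}+k^{-2s}. \tag{1}$$

Here $p_{\rm CAN}$ and $p_{\rm GA}$ are the model dimensions, $s>(d-1)/2$ is the smoothness of the target, and $\beta\ge s$ measures its alignment with the canonicalization. The proof treats group averaging for $n\gtrsim p\log p$ and describes the other case as similar.

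The two cases differ, however. Canonicalized data lie in a region with faces and corners, where a polynomial can oscillate much faster than it can on the whole sphere. Moreover, comparing two upper bounds does not show which error is smaller. This leads to our question:

> What is the actual error of each method, and exactly how many samples does ERM need to reach it?

The answer depends on the dimension $m$ of the orbit space and on one further integer, the *singularity index* $\nu$. Our contributions are the following.

- We prove upper and lower bounds on the expected error of ERM that hold for every target, for compact as well as finite groups (Theorem 4).
- We deduce that, for $\nu\ge1$, order $k^{m+\nu}/(\log k)^\nu$ samples are necessary and sufficient. Above this threshold, (1) improves to an asymptotic equality with constant one. Below it, (1) is false (Corollary 5). Matrix concentration requires more samples by a factor $(\log k)^{\nu+1}$.
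- We find the phase transition between the true errors for finite groups (Corollary 6). For continuous groups we exhibit a polynomial gap in convergence rates that no choice of degree removes (Corollary 7).

## 2 Related Work

The statistical gain from group averaging has been quantified for kernel methods (Bietti et al., 2021; Mei et al., 2021; Tahmasebi & Jegelka, 2023) and for projection estimators (Tahmasebi et al., 2026). For canonicalization, our setting and the notion of alignment come from Tahmasebi & Jegelka (2025). More recently, Sverdlov et al. (2026) ordered the two methods by covering-number upper bounds, noting that these need not be tight. Sorting is optimal by their criterion. For polynomial ERM, we find that it nearly squares the required sample size.

For least squares in a general linear space, the standard sufficient condition is $n\gtrsim K_{\max}\log n$, where $K_{\max}$ is the largest leverage (Cohen et al., 2013). Mourtada (2022) expresses the risk through the expected inverse Gram matrix and controls it under a uniform small-ball condition (see also Mendelson, 2015). Our spaces do not satisfy this condition uniformly in $k$.

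The closest instability results are univariate. Coppersmith & Rivlin (1992) found the growth of polynomials bounded on an equispaced grid, and Adcock et al. (2019) treated deterministic nodes with Jacobi distributions. For $m=1$, our exponent $T$ has the form found in these works. Xu & Zhang (2024) proved exponential ill-conditioning for random Jacobi nodes on an interval, when $n$ is polynomially below the threshold. To our knowledge, matching bounds in several variables and the logarithmic correction to the threshold are new.

Our upper bound borrows three ideas. Applying Remez-type estimates on good cells comes from Kovrijkine's (2001) proof of the Logvinenko–Sereda theorem. Charging small eigenvalues to rare bad cells is the Lifshitz-tail principle for random operators. Lemma 10 is a sample compression argument (Littlestone & Warmuth, 1986).

## 3 Problem Statement

We observe $y_i=f^\star(x_i)+\epsilon_i$ for $i\in[n]$. The inputs are i.i.d. from the uniform probability measure $\mu$ on $S^{d-1}$. The noise variables are independent of each other and of the inputs, with mean zero and variance $\sigma^2$. Our upper bounds only need variance at most $\sigma^2$. We write $\|\cdot\|$ for the $L^2(\mu)$ norm and $\|f\|_n^2=\frac1n\sum_if(x_i)^2$.

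### 3.1 Learning with Invariances

Let $G$ be a closed subgroup of $O(d)$. Let $o_+$ and $o_-$ be the largest and smallest dimensions of its orbits in $S^{d-1}$. The orbit space has dimension $m:=d-1-o_+$, and we assume $m\ge1$. For a finite group, $o_+=o_-=0$.

### 3.2 Group Averaging

Let $\mathcal F^k$ be the polynomials of degree at most $k$, restricted to the sphere. Averaging them against the Haar probability measure of $G$ gives $\mathcal F^k_{\rm GA}$, the invariant elements of $\mathcal F^k$.

### 3.3 Canonicalization

A canonicalization is a measurable map $\pi$ that is constant on orbits and satisfies $\pi(x)\in Gx$. It defines the class $\mathcal F^k_{\rm CAN}=\{f\circ\pi:f\in\mathcal F^k\}$, which contains $\mathcal F^k_{\rm GA}$.

**Definition 1 (Polyhedral canonicalization).** We call $\pi$ *polyhedral* if there is a convex polyhedral cone $\mathcal C$, spanning a subspace $E$ of dimension $m+1$, such that $\pi(x)$ has a density on $\Omega=\mathcal C\cap S^{d-1}$ proportional to a product $W$ of linear forms that are nonnegative on $\mathcal C$. Repeated factors and the empty product are allowed.

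Every finite group has such canonicalizations. Fix a template $v$ with trivial stabilizer and select the point of the orbit closest to $v$, breaking ties lexicographically. Then $\mathcal C=\{y:\langle y,v-gv\rangle\ge0\text{ for all }g\}$ and $W=1$. Section 5 gives further examples.

### 3.4 Setup and Assumptions

Throughout, $V_k$ is either $\mathcal F^k_{\rm GA}$, or $\mathcal F^k_{\rm CAN}$ for a polyhedral $\pi$. In both cases $p:=\dim V_k\asymp k^m$ (Appendix A). For $n\ge p$, the minimizer $\widehat f$ of $\sum_i(f(x_i)-y_i)^2$ over $V_k$ is almost surely unique. Define the approximation error and the excess error by

$$a_k:=\min_{f\in V_k}\|f-f^\star\|,\qquad \mathcal E:=\|\widehat f-f^\star\|^2-a_k^2\ \ge0.$$

The Sobolev norm is $\|f\|_{H^s}^2=\sum_\ell(1+\ell)^{2s}\|f_\ell\|^2$, where $f_\ell$ is the spherical harmonic component of degree $\ell$. For invariant $f^\star$, truncating this expansion gives $a_k\le k^{-s}\|f^\star\|_{H^s}$ in both models. The target is *$\beta$-aligned* if $a_k=O(k^{-\beta})$ in the canonicalized model.

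Positive constants $c,C$ may change from line to line. They may depend on $G$, on $\pi$ and on parameters declared fixed, but never on $k$ or $n$.

## 4 Main Results

### 4.1 Warm-Up: Where Polynomials Concentrate

**Definition 2 (Singularity index).** For group averaging, set $\nu=\nu_{\rm GA}:=o_+-o_-$. For a polyhedral canonicalization, set

$$\nu=\nu_{\rm CAN}:=\min\{r,m\}+2\kappa.$$

Here $r$ is the codimension in $E$ of the largest subspace contained in $\mathcal C$, and $\kappa$ is the largest number of factors of $W$ that vanish at one point of $\Omega$.

Let $\phi(x)\in\mathbb R^p$ list an orthonormal basis of $V_k$. The leverage is $K(x)=|\phi(x)|^2$, the maximum of $f(x)^2$ over unit-norm $f\in V_k$. Its mean is $p$.

**Proposition 3 (Leverage).** *There is $\gamma\in(0,1]$ such that $K\le Ck^{m+\nu}$ almost everywhere and $\int K^{1+\gamma}d\mu\le Cp^{1+\gamma}$.*

The proof is in Appendix B, and Remark 16 shows that the order $k^{m+\nu}$ is attained. Matrix concentration therefore asks for $n\gtrsim k^{m+\nu}\log k$. The second bound says that points of large leverage carry only a small share of the dimension. This is what allows ERM to succeed with fewer samples.

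### 4.2 Generalization and Sample Complexity

Set

$$T:=\big(k^{m+\nu}/n\big)^{1/\nu}\ \text{ if }\nu\ge1,\qquad T:=0\ \text{ if }\nu=0.$$

**Theorem 4 (Generalization error of ERM).** *Fix $\varepsilon>0$. There are $c,C>0$ such that the following hold for all $k\ge2$, $\sigma\ge0$ and $f^\star\in L^2(\mu)$.*

*(a) If $n\ge Ck^m$, then*

$$\mathbb E\,\mathcal E\le\frac pn\Big[\sigma^2+Ce^{CT}\Big(\sigma^2(p/n)^c+k^{\nu+\varepsilon}a_k^2\Big)\Big].$$

*The factor $k^{\varepsilon}$ can be dropped if $n\ge Ck^{m+\nu}\log k$.*

*(b) If $n\ge p$, then*

$$\mathbb E\,\mathcal E\ge\frac{\sigma^2}{n}\max\{p,\ ce^{cT}\}.$$

*For Gaussian noise, $\mathcal E\ge\sigma^2e^{cT}/n$ with probability at least $1-Ce^{-cT}$.*

Theorem 4 is proved in Appendix C, and the three corollaries below in Appendix D.

**Corollary 5 (Sharp sample threshold).** *Fix $\sigma>0$ and a target with $a_k=O(k^{-\alpha})$ for some $\alpha>\nu/2$. Let*

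$$N_{\rm stable}:=k^m\,(k/\log k)^\nu .$$

*Suppose $\nu\ge1$ and fix $A>0$. There are $c_1,C_1>0$ such that, for all large $k$,*

$$n\ge C_1N_{\rm stable}\ \Longrightarrow\ \mathbb E\|\widehat f-f^\star\|^2=a_k^2+\big(1+O(k^{-c})\big)\frac{\sigma^2p}{n}, \tag{2}$$

$$p\le n\le c_1N_{\rm stable}\ \Longrightarrow\ \mathbb E\|\widehat f-f^\star\|^2\ge k^A. \tag{3}$$

*In the range of (3) with Gaussian noise, the error itself exceeds $k^A$ with probability tending to one. If $\nu=0$, then (2) holds with $O(k^{-c}+(p/n)^c)$ in place of $O(k^{-c})$.*

For a finite group, $\nu_{\rm GA}=0$ and $\nu_{\rm CAN}\le d-1<2s\le2\beta$. So the target assumptions behind (1) already suffice for (2), and Markov's inequality applied to $\mathcal E$ recovers (1) in that range.

For a nontrivial finite group, $\Omega$ is not the whole sphere, so $\nu_{\rm CAN}\ge1$. Hence (3) refutes the canonicalization bound in (1) at, for instance, $n\asymp k^{m+1/2}$, which is far above $p\log p$. For polyhedral canonicalizations and fixed Gaussian noise, we conclude:

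> The canonicalization bound in (1) holds exactly when $n$ is at least of order $N_{\rm stable}$, and in that range the excess error is asymptotic to $\sigma^2p/n$.

Let $R_{\rm GA}$ and $R_{\rm CAN}$ be the expected squared errors of the two estimators.

**Corollary 6 (Phase transition of the true errors).** *Let $G$ be finite and nontrivial. Fix $\sigma>0$, $\delta\in(0,1)$ and an invariant $f^\star\in H^s$ with $s>(d-1)/2$. Put*

$$N_{\rm critical}:=\frac{\sigma^2(p_{\rm CAN}-p_{\rm GA})}{a_{k,\rm GA}^2-a_{k,\rm CAN}^2},$$

*taken to be infinite if the denominator vanishes. For all large $k$,*

$$Ck^m\le n\le(1-\delta)N_{\rm critical}\ \Longrightarrow\ R_{\rm GA}<R_{\rm CAN},$$

$$n\ge(1+\delta)N_{\rm critical}\ \Longrightarrow\ R_{\rm CAN}<R_{\rm GA}.$$

This confirms the two regimes that Tahmasebi & Jegelka (2025, Corollary 7) inferred from upper bounds, and it gives the exact constant of the transition.

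**Corollary 7 (Rates with the best degree).** *Fix $\sigma,s>0$. Let $R_n^*=\min_{k\ge2:\,p\le n}\sup_{f^\star}\mathbb E\|\widehat f-f^\star\|^2$, where $f^\star$ ranges over invariant functions with $\|f^\star\|_{H^s}\le1$. As $n\to\infty$, we have $R_n^*\asymp n^{-2s/(2s+m)}$ if $2s>\nu$. If $2s\le\nu$, then*

$$\big(n\log^\nu n\big)^{-2s/(m+\nu)}\lesssim R_n^*\lesssim\big(n/\log n\big)^{-2s/(m+\nu)}.$$

**Remark 8.** At $n=C_1N_{\rm stable}$ with $\nu\ge1$, the smallest eigenvalue of the Gram matrix is polynomially small (Proposition 15). So (2) holds in a range where the Gram matrix does not concentrate in operator norm.

**Remark 9.** The lower bounds concern unregularized ERM, the estimator in (1). They are not minimax bounds. For example, the projection estimator $\frac1n\sum_iy_i\phi(x_i)^\top\phi$, which uses knowledge of $\mu$, has expected error at most $a_k^2+(\sigma^2+\|f^\star\|_\infty^2)p/n$ for every $n$.

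## 5 Examples

| Data and group | Canonicalization | $m$ | $\nu_{\rm GA}$ | $\nu_{\rm CAN}$ |
|---|---|---|---|---|
| $\mathbb R^d$, $\{\pm I\}$ | make $x_1\ge0$ | $d-1$ | $0$ | $1$ |
| $\mathbb R^d$, permutations | sorting | $d-1$ | $0$ | $d-1$ |
| $N$ points in $\mathbb R^3$, permutations | lexicographic sorting | $3N-1$ | $0$ | $N-1$ |
| $N\ge3$ points in $\mathbb R^3$, $O(3)$ | Gram–Schmidt | $3N-4$ | $1$ | $9$ |
| symmetric $N\times N$ matrices, $O(N)$ | sorted eigenvalues | $N-1$ | $\binom N2$ | $N^2-1$ |

In the first three rows $W=1$. In the fourth, $\mathcal C$ consists of the upper trapezoidal $3\times N$ matrices with nonnegative diagonal, and $W=x_{11}^2x_{22}$, so $r=\kappa=3$. In the last row $W$ is the Vandermonde product, so $r=N-1$ and $\kappa=\binom N2$.

For permutations of coordinates, group averaging needs order $k^{d-1}$ samples, while sorting needs order $(k^2/\log k)^{d-1}$.

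For symmetric $3\times3$ matrices, take $s=3$, which exceeds $(d-1)/2=5/2$. By Corollary 7, the best worst-case rate is $n^{-3/4}$ with group averaging. With sorted eigenvalues it is $n^{-3/5}$, up to logarithms.

## 6 Conclusion

One geometric index determines when invariant polynomial ERM attains its ideal error, and how badly it fails with fewer samples. For group averaging the index reflects small orbits. For canonicalization it reflects the corners of the canonical region and the vanishing of the data density there. We have not found the numerical constant in the threshold or tracked the dependence of the constants on $d$ and $G$. Canonical regions with curved or irregular boundaries also remain open.

## A Background on Polynomials and Group Actions

We identify an element $P\circ\pi$ of $\mathcal F^k_{\rm CAN}$ with the restriction of $P$ to the unit sphere of $E$. This is well defined because $\Omega$ has nonempty interior in that sphere. In particular, $p_{\rm CAN}\asymp k^m$.

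**Remez inequalities.** Let $P$ be a polynomial of degree at most $D$, let $B\subset\mathbb R^M$ be a convex body, and let $S\subseteq B$ have positive volume. Brudnyi & Ganzburg (1973) proved

$$\sup_B|P|\le\big(4M|B|/|S|\big)^D\sup_S|P|. \tag{4}$$

A nonzero trigonometric polynomial of degree at most $k$ is bounded by $\eta$ times its maximum modulus only on a set of angles of measure at most $C\eta^{1/(2k)}$ (Nazarov, 1993). Apply this on the great circles through a point of maximum modulus. For a nonzero polynomial $P$ of degree at most $k$ on a sphere, we obtain

$$\operatorname{vol}\{|P|\le\eta\sup|P|\}\le C\eta^{1/(2k)}. \tag{5}$$

For $f\in V_k$, let $\|f\|_*$ be its maximum modulus on $S^{d-1}$ (averaging) or on the whole unit sphere of $E$ (canonicalization). Since $W$ is bounded, (5) gives $\mu\{|f|\le\eta\|f\|_*\}\le C\eta^{1/(2k)}$ for $f\ne0$. Consequently

$$\mu\{|f|\le\eta\|f\|\}\le C\eta^{1/(2k)},\qquad\|f\|_*\le C^k\|f\|. \tag{6}$$

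**Group actions.** We use the following classical facts.

- **(F1)** The invariant polynomials of a compact linear group have finitely many homogeneous generators, and these separate orbits (see Schwarz, 1975).
- **(F2)** Almost every point lies on a *principal* orbit. These orbits have dimension $o_+$ and conjugate stabilizers. Moreover, let $x_0$ have stabilizer $G_0$, and let $\mathcal N$ be the normal space of $Gx_0$ in the sphere at $x_0$. Then $[g,v]\mapsto g\exp_{x_0}v$ identifies a neighborhood of the zero section of $G\times_{G_0}\mathcal N$ with a tube around $Gx_0$ (Bredon, 1972).
- **(F3)** The principal orbits form an $m$-dimensional Riemannian manifold of finite volume, and $p_{\rm GA}\asymp k^m$. For finite $G$, $p_{\rm GA}\sim\dim\mathcal F^k/|G|$ (Brüning & Heintze, 1978; Tahmasebi & Jegelka, 2023).
- **(F4)** A $j$-dimensional real algebraic set defined by polynomials of bounded degree has $j$-volume at most $Ch^j$ in any ball of radius $h$ (Yomdin & Comte, 2004, Chapter 5).
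- **(F5)** For a nonzero polynomial $P$ on a sphere, the set of $a>0$ with $\int|P|^{-a}<\infty$ is open. Indeed, resolution of singularities (see Atiyah, 1970) reduces the integral to finitely many integrals of monomials.

We also need a small-ball lemma.

**Lemma 10.** *Let $\mathcal T$ be a $v$-dimensional normed space of real functions on a probability space. Suppose that each nonzero $f\in\mathcal T$ is nonzero almost everywhere and satisfies $\mathbb P\{|f|\le\eta\|f\|_{\mathcal T}\}\le\delta$. Take $N\ge4v$ i.i.d. points $z_i$. With probability at least $1-4^N\delta^{N/4}$,*

$$\frac1N\sum_if(z_i)^2>\frac{\eta^2}{2}\|f\|_{\mathcal T}^2\quad\text{for all nonzero }f\in\mathcal T.$$

*Proof.* We may assume $\delta\le1$. Almost surely, evaluation at any $v$ of the points is injective on $\mathcal T$.

If $f$ violates the conclusion, then $|f(z_i)|\le\eta\|f\|_{\mathcal T}$ on an index set $I$ with $|I|\ge N/2$. The bounded polytope $\{g:|g(z_i)|\le1,\ i\in I\}$ then contains an element of norm $1/\eta$. So it has a vertex $g$ of norm at least $1/\eta$. This vertex is determined by equations $g(z_i)=\pm1$ for $i$ in some $I_0\subseteq I$ of size $v$.

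There are at most $4^N$ choices of $I$, $I_0$ and the signs. Fix one and condition on $(z_i)_{i\in I_0}$, which determines $g$. The at least $N/4$ points indexed by $I\setminus I_0$ must all satisfy $|g(z_i)|\le\eta\|g\|_{\mathcal T}$. This has probability at most $\delta^{N/4}$. ∎

## B Proof of Proposition 3

### B.1 A common parametrization

We describe both models by a finite disjoint union $\mathcal U$ of spheres $S^M$, a probability measure $\tilde\mu$ on it, an analytic map $\Psi$ and a group $\Gamma$. On each sphere, the density of $\tilde\mu$ will be comparable to $|w|$ for a polynomial $w$ that vanishes to order at most $\nu$ at every point.

For group averaging, take $\mathcal U=S^{d-1}$, $\tilde\mu=\mu$, $\Psi=\mathrm{id}$, $w=1$ and $\Gamma=G$.

For canonicalization, take $M=m$ and $\Gamma$ trivial. Let $L$ be the largest subspace in $\mathcal C$. Triangulate the pointed cone $\mathcal C\cap L^\perp$, and use one sphere for each simplicial cone. Given its generators $v_1,\dots,v_r$ and a basis $v_{r+1},\dots,v_{m+1}$ of $L$, put

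$$y(u)=\sum_{i\le r}u_i^2v_i+\sum_{i>r}u_iv_i,\qquad\Psi(u)=\frac{y(u)}{|y(u)|},\qquad w(u)=u_1\cdots u_r\,W(y(u)).$$

The map $y$ carries $|w(u)|\,du$ on $\mathbb R^{m+1}$ to a multiple of $W(y)\,dy$ on the corresponding piece of $\mathcal C$. Restrict to $1\le|y|\le2$. Write $u$ as the image of $u'\in S^m$ under the dilation that multiplies the first $r$ coordinates by $\sqrt\lambda$ and the others by $\lambda$. Then $y(u)=\lambda y(u')$, $|w(u)|\asymp|w(u')|$ and $du\asymp d\lambda\,du'$. Integrating out $\lambda$ and normalizing the pieces gives a measure $\tilde\mu$ with density comparable to $|w|$, whose image under $\Psi$ is the law of $\pi(x)$.

At a point of $S^m$, at most $\min\{r,m\}$ of $u_1,\dots,u_r$ vanish, each to order one. Each factor of $W(y(u))$ is a nonzero form $\sum_{i\le r}c_iu_i^2$ with $c_i\ge0$, so it has order zero or two. At most $\kappa$ of these factors vanish. Hence $w$ has order at most $\nu$.

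In both models, write $F=f\circ\Psi$ for $f\in V_k$. Then $F$ is $\Gamma$-invariant and $\int F^2d\tilde\mu=\|f\|^2$. We may assume that $f(x_i)=F(u_i)$ for all $f\in V_k$, with $u_i$ i.i.d. from $\tilde\mu$.

We use the charts $t\mapsto R\chi(t)$, where $R\in O(M+1)$ and $\chi(t)=(t,\sqrt{1-t\cdot t})$. For complex $t$ with $|t|\le1/2$, these lie on the complex sphere $\{z\cdot z=1\}$, and $|\chi(t)-\chi(0)|\le2|t|$. A subscript $R$ denotes composition with this chart.

The degree-$\nu$ Taylor polynomial of $w_R$ at $0$ is nonzero for every $R$. By compactness, its coefficient norm is bounded below. On $|t|\le4\rho$, the remainder is $O(\rho^{\nu+1})$ uniformly in $R$. Equivalence of norms on polynomials of degree $\nu$ therefore gives, for a small $\rho_0$ and all $\rho\le\rho_0$,

$$\rho^\nu+\sup_{t\in\mathbb C^M,\,|t|\le4\rho}|w_R(t)|\ \le\ C\operatorname*{avg}_{t\in\mathbb R^M,\,|t|\le\rho}|w_R(t)|. \tag{7}$$

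### B.2 A maximal inequality

Let $F^*_\rho(u)$ be the supremum of $|F|$ over points of the complex sphere within distance $\rho$ of $u$. The next lemma is an inequality of Plancherel–Pólya type.

**Lemma 11.** *If $\rho_0$ is small enough, then $\int(F_\rho^*)^2d\tilde\mu\le Ce^{Ck\rho}\|f\|^2$ for all $f\in V_k$ and $0<\rho\le\rho_0$.*

*Proof.* Work on one sphere. Every point of a complex sphere has the form $\cos(i\tau)\mathbf e+\sin(i\tau)\mathbf e'$, with $\tau\ge0$ and $\mathbf e,\mathbf e'$ real and orthonormal. Along this circle $f$ is a trigonometric polynomial of degree at most $k$, so its modulus at the point is at most $e^{k\tau}\|f\|_*$. The map $\Psi$ extends to a bounded holomorphic map on a fixed complex neighborhood of $S^M$. By (6), the function $H:=F^2w$ is bounded there by $C^k\|f\|^2$.

On a small fixed strip $0\le\operatorname{Im}\zeta\le\tau_0$, consider the holomorphic map

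$$\zeta\mapsto\big[R\mapsto H\big(R(\cos\zeta\,\mathbf e_1+\sin\zeta\,\mathbf e_2)\big)\big]\in L^1(O(M+1)).$$

Its norm is at most $C\|f\|^2$ on the real axis and at most $C^k\|f\|^2$ throughout. By the three-lines theorem, its norm at $i\tau$ is at most $Ce^{Ck\tau}\|f\|^2$. The point $\chi(t)$ has $\tau\le|\operatorname{Im}\chi(t)|\le2|t|$. By invariance of Haar measure,

$$\int|H_R(t)|\,dR\le Ce^{Ck\rho}\|f\|^2\qquad(|t|\le2\rho). \tag{8}$$

It remains to divide by $w$. All balls in this paragraph are complex. Let $w^*=\max_{|t|\le\rho}|w_R|$, attained at $t_1$. By (7), the subharmonic function $\log(|w_R|/(Cw^*))$ is nonpositive on $B(t_1,3\rho)$. Its mean there is at least its value $-\log C$ at the center. For $|t_0|\le\rho$, its mean on the sub-ball $B(t_0,\rho)$ is therefore at least $-3^{2M}\log C$. Subharmonicity of $\log|F_R|$ and Jensen's inequality give

$$\log\big(w^*|F_R(t_0)|^2\big)\le C+\operatorname*{avg}_{B(t_0,\rho)}\log|H_R|\le C+\log\operatorname*{avg}_{B(0,2\rho)}|H_R|.$$

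Let $u=R\chi(0)$. Each point of the complex sphere within $\rho$ of $u$ is $R\chi(t_0)$ for some $|t_0|\le\rho$. Hence

$$|w(u)|\,F^*_\rho(u)^2\le C\operatorname*{avg}_{B(0,2\rho)}|H_R|.$$

Integrate over $R$ and apply (8). ∎

### B.3 The mass of a cap

For a real cap $B=\{x:|x-u|\le h\}$ with $h\le\rho_0$, define

$$\psi_B(x)=\operatorname{Haar}\{g\in\Gamma:gx\in B\},\qquad b_B=\sup_x\psi_B(x),\qquad\vartheta_B=\tilde\mu(B)/b_B.$$

Since $\int\psi_B\,d\tilde\mu=\tilde\mu(B)$ and $\psi_B$ vanishes off $\Gamma B$, we have $\tilde\mu(\Gamma B)\ge\vartheta_B$.

**Lemma 12.** *There are $J:\mathcal U\to[0,\infty)$ and $\gamma\in(0,1]$ with $\int J^{-1-\gamma}d\tilde\mu<\infty$ and $\vartheta_B\ge ch^m\max\{h^\nu,J(u)\}$.*

*Proof.* For canonicalization, $\vartheta_B=\tilde\mu(B)$. Take $J=|w|$. The lower bound follows from (7), and integrability follows from (5) applied to $w$.

For group averaging, if $g_0x$ and $gx$ lie in $B$, then $|gg_0^{-1}u-u|\le2h$. Hence

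$$b_B\le b:=\operatorname{Haar}\{g:|gu-u|\le2h\},\qquad\vartheta_B\ge ch^{d-1}/b.$$

We first show $b\le Ch^{o_-}$, which is trivial if $o_-=0$. Otherwise, give the Lie algebra of $G$ the Frobenius inner product. The linear map $X\mapsto Xu$ has rank at least $o_-$ for every $u$, so its $o_-$-th singular value is bounded below. Thus $X\mapsto e^Xu$ is uniformly bi-Lipschitz on a ball of fixed radius in some $o_-$-dimensional subspace. The orbit therefore contains at least $ch^{-o_-}$ points more than $4h$ apart. Their $2h$-neighborhoods pull back to disjoint subsets of $G$, each of measure $b$. This gives $b\le Ch^{o_-}$, and so $\vartheta_B\ge ch^{m+\nu}$.

Next let $J(u)$ be the $o_+$-volume of $Gu$ if the orbit is principal, and zero otherwise. On a principal orbit, $b$ is the fraction of the volume within $2h$ of $u$. By (F1) and (F4), $b\le Ch^{o_+}/J(u)$. Hence $\vartheta_B\ge ch^mJ(u)$.

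Finally, $J(u)$ equals $\operatorname{vol}(G/G_u)$ times the product of the nonzero singular values of $X\mapsto Xu$. The first factor is the same for all principal orbits, by (F2). The square of the second is the sum of the squared $o_+\times o_+$ minors. So $J^2$ agrees almost everywhere with a polynomial. Integrating along orbits shows that $\int J^{-1}d\mu$ is a multiple of the volume in (F3), which is finite. Now (F5) provides $\gamma$. ∎

*Proof of Proposition 3.* Take a cap $B$ of radius $h=\rho_0/k$ centered at $u$. On $\Gamma B$ we have $F_h^*\ge|F(u)|$, so Lemma 11 gives $F(u)^2\vartheta_B\le C\|f\|^2$. By Lemma 12,

$$K(\Psi(u))\le Ck^m\min\{k^\nu,1/J(u)\}.$$

Both claims follow. ∎

## C Proof of Theorem 4

Let $\widehat\Sigma=\frac1n\sum_i\phi(x_i)\phi(x_i)^\top$, the matrix of the quadratic form $\|f\|_n^2$. Let $N(\lambda)$ count its eigenvalues that are at most $\lambda$. Put $\Lambda=n/k^{m+\nu}$, so that $\Lambda=T^{-\nu}$ when $\nu\ge1$.

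### C.1 Small eigenvalues are rare

**Proposition 13.** *For each $q\ge1$ there is $C_q$ such that, if $n\ge C_qk^m$ and $0<\lambda\le e^{-C_q(1+T)}$, then*

$$\mathbb EN(\lambda)\le4p\,\lambda^qe^{-c\Lambda}.$$

*Proof.* Steps 1–4 find constants $C_0,C_2$ such that, for integers $1\le D\le k$ with $\Lambda D^\nu\ge C_0$,

$$\mathbb EN(e^{-C_2D})\le4p\exp(-c\Lambda D^{m+\nu}). \tag{9}$$

**Step 1: local polynomials.** Put $\rho=\rho_0D/(3k)$ and $h=\rho/A$. The constant $A\ge2$ is chosen at the end of Step 3, and all constants before that point are independent of it. Cover $\mathcal U$ by caps $B$ of radius $h$ centered at a maximal $h$-separated set. The concentric caps $3B$ have bounded overlap.

In a chart centered at $B$, let $P_Bf$ be the Taylor polynomial of $F$ of degree less than $D$. Cauchy's estimates on the complex ball of radius $\rho$ give

$$\sup_B|F-P_Bf|\le2A^{-D}\inf_BF^*_{3\rho}. \tag{10}$$

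The space $\mathcal T_B=\{P_Bf:f\in V_k\}$ has dimension at most $CD^m$. For canonicalization this holds because $M=m$. For group averaging, write $f$ as a polynomial in $\iota_j-\iota_j(u)$, where the $\iota_j$ are the generators in (F1) and $u$ is the center of $B$. Deleting the monomials of degree at least $D$ in these variables leaves $P_Bf$ unchanged. So $\dim\mathcal T_B\le\dim\mathcal F_{\rm GA}^{CD}\le CD^m$.

**Step 2: local samples.** Fix $B$. Independently for each $i$, keep $u_i$ with probability $\psi_B(u_i)/b_B$. If it is kept, move it to $gu_i$, where $g\in\Gamma$ is Haar distributed conditionally on $gu_i\in B$. For canonicalization, this just selects the samples in $B$.

The number $N_B$ of kept points is binomial with parameters $n$ and $\vartheta_B$. Given $N_B$, the moved points are i.i.d. from $\tilde\mu$ conditioned on $B$. Moving a point does not change the value of $F$.

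By (7), this conditional law has density at most $C$ with respect to normalized volume in the chart, where $B$ is a ball. By (4), there is a constant $\eta_0>0$ such that $\{|P|\le\eta_0^D\sup_B|P|\}$ has conditional probability at most $8^{-4}$ for every nonzero $P\in\mathcal T_B$.

Call $B$ *good* if $N_B\ge n\vartheta_B/2$ and every $P\in\mathcal T_B$ has mean square at least $\frac12\eta_0^{2D}\sup_BP^2$ on the moved points. If $n\vartheta_B\ge8\dim\mathcal T_B$, then Chernoff's bound and Lemma 10 give

$$\mathbb P(B\text{ is not good})\le e^{-n\vartheta_B/8}+2^{-n\vartheta_B/2}. \tag{11}$$

**Step 3: summing over good caps.** On a good cap, (10) and $\tilde\mu(B)=\vartheta_Bb_B$ imply

$$\int_BF^2d\tilde\mu\le C^D\Big[\frac{b_B}n\sum_{i\text{ kept for }B}f(x_i)^2+A^{-2D}\int_B(F^*_{3\rho})^2d\tilde\mu\Big].$$

Suppose $i$ is kept for $B$, so that $g_0u_i\in B$ for some $g_0$. If $x\in B$ and $gx\in B$, then $gg_0u_i\in3B$. Since $\psi_B$ is invariant and supported on $\Gamma B$, this shows $b_B\le\psi_{3B}(u_i)$. Bounded overlap gives $\sum_B\psi_{3B}(u_i)\le C$.

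Let $\mathcal G$ be the union of the good caps. Summing over them and applying Lemma 11, we obtain

$$\int_{\mathcal G}F^2d\tilde\mu\le C^D\|f\|_n^2+(C/A^2)^D\|f\|^2\qquad(f\in V_k).$$

Fix $A$ so that $C/A^2\le1/4$.

**Step 4: counting eigenvalues.** Take $C_2$ large. Every unit eigenfunction with eigenvalue at most $e^{-C_2D}$ then has at least half of its squared mass outside $\mathcal G$. Summing over an orthonormal family of such eigenfunctions gives

$$N(e^{-C_2D})\le2\int_{\mathcal U\setminus\mathcal G}K\circ\Psi\,d\tilde\mu.$$

By Lemma 12, $n\vartheta_B\ge c\Lambda D^{m+\nu}$. So (11) applies once $C_0$ is large. Each point of $\mathcal U$ lies in some cap, and is therefore outside $\mathcal G$ with probability at most $2\exp(-c\Lambda D^{m+\nu})$. Since $K$ has mean $p$, (9) follows.

**Step 5: all scales.** For $D>k$ and $n\ge4p$, apply Lemma 10 to $V_k$, using (6). After increasing $C_2$, which preserves (9), we get

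$$\mathbb EN(e^{-C_2D})\le p\,4^n\big(Ce^{-C_2D/(4k)}\big)^{n/4}\le p\,e^{-nD/k}. \tag{12}$$

Given $\lambda$, let $D=\lfloor\log(1/\lambda)/C_2\rfloor$. For any prescribed $A'\ge\max\{C_0,1\}$, a large $C_q$ ensures $D\ge A'(1+T)$, $n/k^m\ge A'$ and $n\ge4p$. Then $\Lambda D^\nu\ge A'$, whether $\nu\ge1$ or $\nu=0$. Both $\Lambda D^{m+\nu}$ and $nD/k$ are thus at least $\max\{\Lambda,A'D\}$. By (9) or (12),

$$\mathbb EN(\lambda)\le4p\,e^{-c(\Lambda+A'D)}.$$

Since $\lambda\ge e^{-2C_2D}$, choosing $A'\ge2qC_2/c$ finishes the proof. ∎

### C.2 An exponentially small eigenvalue

In this subsection $\nu\ge1$. We first construct polynomial coordinates near a most singular point.

**Lemma 14.** *There are integers $k_0,\omega_1,\dots,\omega_m\ge1$, functions $Q,\Theta_1,\dots,\Theta_m\in V_{k_0}$ and a ball $O\subset\mathbb R^m$ with the following properties.*

1. *Almost everywhere, $0\le Q\le1$ and $|\Theta_i|\le CQ^{\omega_i/2}$.*
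2. *$\mu\{Q\le h^2\}\le Ch^{m+\nu}$ for all $h>0$.*
3. *For small $h$, the image of $\mu$ restricted to $\{Q\le h^2\}$ under $Z_h=(\Theta_i/h^{\omega_i})_{i\le m}$ dominates $ch^{m+\nu}$ times Lebesgue measure on $O$.*

*Proof.* **Canonicalization.** If $L\ne0$, take a unit vector $x_0\in L$; every factor of $W$ vanishes there. If $L=0$, take a unit vector $x_0$ on an extreme ray where $\kappa$ factors vanish. Such a ray exists, because a nonnegative form that vanishes at a positive combination of rays vanishes on each of them.

Put $j=\min\{r,m\}$. The cone $\mathcal C+\mathbb Rx_0$ agrees with $\mathcal C$ near $x_0$. It is an orthogonal sum $\mathbb Rx_0\oplus L'\oplus\mathcal C'$, where $L'$ is a subspace of dimension $m-j$ and $\mathcal C'$ is a pointed cone of dimension $j$. Let $t\in L'$ and $z\in\mathcal C'$ be the components of $x\in\Omega$. Choose a linear form $\ell$ with $\ell(z)\asymp|z|$ on $\mathcal C'$, and set

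$$Q=c\big(\ell(z)+|x-x_0|^2\big).$$

Let the $\Theta_i$ be the coordinates of $t$, with $\omega_i=1$, and those of $z$, with $\omega_i=2$. Property 1 is immediate.

Near $x_0$, the pair $(t,z)$ is a coordinate system in which $Q\asymp|t|^2+|z|$. The $\kappa$ factors vanishing at $x_0$ depend only on $z$, and the density is comparable to their product. The substitution $(t,z)=(ht',h^2z')$ therefore produces the factor $h^{(m-j)+2j+2\kappa}=h^{m+\nu}$. This proves property 2. It also proves property 3, for a small closed ball $O$ near the origin and inside the interior of $L'\times\mathcal C'$.

**Group averaging.** Take $x_0$ on an orbit of dimension $o_-$, with $G_0$ and $\mathcal N$ as in (F2). Then $\dim\mathcal N=m+\nu$, and generic $G_0$-orbits in $\mathcal N$ have dimension $\nu$. By (F1), there are homogeneous $G_0$-invariant polynomials $\theta_1,\dots,\theta_m$ on $\mathcal N$ whose differentials are generically independent. Let $\omega_i=\deg\theta_i$. Put also $\theta_0=|v|^2$ and $\omega_0=2$.

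By (F2), each $\theta_i$, restricted to a neighborhood of $0$, extends to a smooth $G$-invariant function on the sphere. Polynomial approximation followed by averaging shows that invariant polynomials are $C^{\omega_i}$-dense among such functions. Jets of order $\omega_i$ at $x_0$ form a finite-dimensional space, so some invariant polynomial $\Theta_i$ has exactly the same jet:

$$\Theta_i(\exp_{x_0}v)=\theta_i(v)+O(|v|^{\omega_i+1}).$$

For suitable $c$ and $C$, the polynomial $Q=c\big(\Theta_0+C\sum_j(\iota_j-\iota_j(x_0))^2\big)$ lies in $[0,1]$ and is comparable to $\operatorname{dist}(\cdot,Gx_0)^2$. This gives property 1. Property 2 follows because the orbit has codimension $m+\nu$.

For property 3, note that the integral of a nonnegative invariant function over the tube is comparable to its integral over the corresponding ball in $\mathcal N$. As $h\to0$, the maps $v\mapsto Z_h(\exp_{x_0}hv)$ converge to $\theta=(\theta_1,\dots,\theta_m)$ in $C^1$ on bounded sets. Choose a small $v_0$ at which $\theta$ is a submersion, so that $Q(\exp_{x_0}hv)\le h^2$ for $v$ near $v_0$. Complete $\theta$ by linear coordinates to a local diffeomorphism. By the inverse function theorem, for small $h$ these maps send Lebesgue measure near $v_0$ to a measure with density at least $c$ on a fixed ball $O$. Rescaling $v$ contributes the factor $h^{m+\nu}$. ∎

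**Proposition 15.** *If $\nu\ge1$ and $n\ge p$, then $\lambda_{\min}(\widehat\Sigma)\le e^{-cT}$ with probability at least $1-Ce^{-cT}$.*

*Proof.* We build a function that vanishes at all samples near the singular point and decays quickly away from it. Let $l=\lfloor c_0T\rfloor$, with $c_0$ small and chosen last. We may assume $l\ge m+\nu$, since otherwise the claim is vacuous for large $C$.

For an odd integer $b$, put $h=1/b$. Define a polynomial $\Phi$ of degree $(b-1)/2$ by

$$\Phi(\sin^2\theta)=\frac{\sin b\theta}{b\sin\theta}.$$

Write $\varrho=\sqrt Q/h$. Then $|\Phi(Q)|\le\min\{1,1/\varrho\}$, and $\Phi(Q)\ge1/2$ where $\varrho\le1$.

Let $\omega=m\max_{1\le i\le m}\omega_i$. For a polynomial $U$ on $\mathbb R^m$ of degree at most $l$ with $\int_OU^2=1$, set

$$f=U(Z_h)\,\Phi(Q)^{(\omega+1)l}.$$

Its degree is at most $C_3lb$. Let $b$ be the largest odd integer not exceeding $k/(C_3l)$, so that $f\in V_k$. Since $n\ge p$ implies $T\le Ck$, a small $c_0$ ensures that $h\asymp l/k$ and that $h$ is small enough for Lemma 14.

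Property 3 gives $\|f\|^2\ge C^{-l}h^{m+\nu}$. Also $U^2\le2/|O|$ on at least half of $O$. By (4) and property 1, $|U(Z_h)|\le(C\varrho^\omega)^l$ where $\varrho\ge1$. Hence $|f|\le(C/\varrho)^l$ there. These bounds are uniform in $U$.

Let $A\ge1$ and $S=\frac1n\sum_i\varrho(x_i)^{-2l}\mathbf 1\{\varrho(x_i)>A\}$. Property 2 and $l\ge m+\nu$ give

$$\mathbb ES\le C\sum_{j\ge0}(2^jA)^{-2l}(2^{j+1}Ah)^{m+\nu}\le CA^{-l}h^{m+\nu}.$$

So $S\le Ce^lA^{-l}h^{m+\nu}$ with probability at least $1-e^{-l}$. On this event, any $U$ that vanishes at $Z_h(x_i)$ for all $i$ with $\varrho(x_i)\le A$ yields

$$\|f\|_n^2/\|f\|^2\le(C/A)^l.$$

The constant $C$ does not depend on $A$ or $c_0$. Fix $A$ so that $C/A\le1/e$.

The number of samples with $\varrho\le A$ is binomial. Its mean is at most $Cn(Ah)^{m+\nu}\le C'l^m(l/T)^\nu$, which is at most $l^m/(8\,m!)$ for small $c_0$. By Chernoff's bound, this number is less than $l^m/m!$ with probability at least $1-e^{-cl}$. The polynomials $U$ form a space of dimension $\binom{l+m}m>l^m/m!$, so a suitable $U$ then exists. On both events, $\lambda_{\min}\le e^{-l}$. ∎

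**Remark 16.** The function $\Phi(Q)^{m+\nu}$ has degree $O(1/h)$ and is bounded below on $\{Q\le h^2\}$. By the same dyadic sum, its squared norm is $O(h^{m+\nu})$. Taking $h\asymp1/k$ gives $\sup K\gtrsim k^{m+\nu}$. For $\nu=0$ this follows from $\int K\,d\mu=p$.

### C.3 From eigenvalues to the error

Let $f_\perp$ be the component of $f^\star$ orthogonal to $V_k$, so that $\|f_\perp\|=a_k$. Put $\xi=\frac1n\sum_if_\perp(x_i)\phi(x_i)$. The normal equations give $\mathcal E=\big|\widehat\Sigma^{-1}\big(\xi+\frac1n\sum_i\epsilon_i\phi(x_i)\big)\big|^2$. Therefore

$$\mathbb E\,\mathcal E=\frac{\sigma^2}n\,\mathbb E\operatorname{tr}\widehat\Sigma^{-1}+\mathbb E|\widehat\Sigma^{-1}\xi|^2. \tag{13}$$

**Proof of (b).** Since $1/\lambda\ge2-\lambda$ and $\mathbb E\operatorname{tr}\widehat\Sigma=p$, we have $\mathbb E\operatorname{tr}\widehat\Sigma^{-1}\ge p$. The bound $\mathbb E\operatorname{tr}\widehat\Sigma^{-1}\ge ce^{cT}$ follows from Proposition 15 for large $T$, and from $p\ge1$ otherwise.

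For Gaussian noise with $\sigma>0$, condition on the inputs. The component of the coefficient error along a bottom eigenvector is Gaussian with variance $\sigma^2/(n\lambda_{\min})$. Whatever its mean, its square is below $\sigma^2\lambda_{\min}^{-1/2}/n$ with probability at most $\lambda_{\min}^{1/4}$. Proposition 15 now gives the probability bound, which is vacuous when $\nu=0$.

**Proof of (a).** Take $q=3+2m/\varepsilon$, $n\ge2C_qk^m$ and $\lambda_0=e^{-2C_q(1+T)}$. Proposition 13 then applies for $\lambda\le\lambda_0$ to samples of size $n$ and of size $n-1$.

*The noise term.* First,

$$\mathbb E\operatorname{tr}\widehat\Sigma^{-2}=\int_0^\infty2\lambda^{-3}\,\mathbb EN(\lambda)\,d\lambda\le8p+p\lambda_0^{-2}\le Cp\,e^{CT}.$$

Let $\Sigma'\preceq\widehat\Sigma$ be obtained by deleting the terms with $K(x_i)>\sqrt{np}$. Since $0\preceq I-\mathbb E\Sigma'\preceq I$, the squared Frobenius norm of this matrix is at most its trace. Splitting into variance and bias and using Proposition 3, we get

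$$\mathbb E\|I-\Sigma'\|_F^2\le\frac1n\int_{K\le\sqrt{np}}K^2d\mu+\int_{K>\sqrt{np}}K\,d\mu\le Cp\,(p/n)^{\gamma/2}.$$

Let $\lambda_j$ be the eigenvalues of $\widehat\Sigma$. Monotonicity of eigenvalues gives $\sum_j(1-\lambda_j)_+^2\le\|I-\Sigma'\|_F^2$. By Cauchy–Schwarz,

$$\mathbb E\operatorname{tr}\widehat\Sigma^{-1}-p\le\mathbb E\sum_j\frac{(1-\lambda_j)_+}{\lambda_j}\le Cp\,(p/n)^{\gamma/4}e^{CT}. \tag{14}$$

*The residual term.* The summands of $\xi$ are centered, so

$$\mathbb E|\xi|^2=\frac1n\int f_\perp^2K\,d\mu\le Ca_k^2/\Lambda.$$

Let $\tau\le\lambda_0/2$. The event $\lambda_{\min}>\tau$ contributes at most $C\tau^{-2}a_k^2/\Lambda$ to $\mathbb E|\widehat\Sigma^{-1}\xi|^2$.

For the complement, note that $\widehat\Sigma^{-1}\xi$ represents the empirical projection of $f_\perp$ onto $V_k$. Hence $|\widehat\Sigma^{-1}\xi|^2\le\|f_\perp\|_n^2/\lambda_{\min}$. Let $\lambda^{(i)}$ be the smallest eigenvalue for the sample without $x_i$. It is independent of $x_i$, and $\lambda_{\min}\ge\lambda^{(i)}/2$. Expanding $\|f_\perp\|_n^2$ and using Proposition 13, we find that the complement contributes at most

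$$2a_k^2\,\mathbb E\Big[\frac{\mathbf 1\{\lambda^{(1)}\le2\tau\}}{\lambda^{(1)}}\Big]\le Ca_k^2\,p\,(2\tau)^{q-1}e^{-c\Lambda}.$$

Take $2\tau=\lambda_0k^{-\varepsilon/2}$. Then $p(2\tau)^{q-1}\le C$. Since $e^{-c\Lambda}\le C/\Lambda$ and $1/\Lambda\asymp k^\nu p/n$,

$$\mathbb E|\widehat\Sigma^{-1}\xi|^2\le Ce^{CT}k^{\nu+\varepsilon}a_k^2\,\frac pn. \tag{15}$$

If $\Lambda\ge C\log k$, then $pe^{-c\Lambda}\le C/\Lambda$. In that case we may take $2\tau=\lambda_0$, which removes $k^\varepsilon$. Substituting (14) and (15) into (13) proves (a). ∎

## D Proofs of the Corollaries

*Proof of Corollary 5.* Apply Theorem 4 with $\varepsilon=\alpha-\nu/2$, so that $k^{\nu+\varepsilon}a_k^2=O(k^{-\varepsilon})$. This settles the case $\nu=0$.

Let $\nu\ge1$ and $n\ge C_1N_{\rm stable}$. Then $p/n=O(k^{-1/2})$ and $T\le C_1^{-1/\nu}\log k$. Taking $C_1$ large makes $e^{CT}$ an arbitrarily small power of $k$, and (2) follows from parts (a) and (b).

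If $p\le n\le c_1N_{\rm stable}$, then $T\ge c_1^{-1/\nu}\log k$ and $n\le k^{m+\nu}$. For small $c_1$, part (b) gives (3) and the claim about Gaussian noise. ∎

*Proof of Corollary 6.* Put $\Delta p=p_{\rm CAN}-p_{\rm GA}$ and $\Delta a=a_{k,\rm GA}^2-a_{k,\rm CAN}^2$. By (F3), $\Delta p\ge p_{\rm CAN}/3$ for large $k$. Also $0\le\Delta a\le Ck^{-2s}$.

In the first range, Corollary 5 gives $\mathbb E\mathcal E_{\rm GA}\le\sigma^2(p_{\rm GA}+\delta\Delta p/2)/n$ once $C$ and $k$ are large. Theorem 4(b) gives $\mathbb E\mathcal E_{\rm CAN}\ge\sigma^2p_{\rm CAN}/n$. Thus

$$R_{\rm CAN}-R_{\rm GA}\ge(1-\delta/2)\sigma^2\Delta p/n-\Delta a>0.$$

In the second range, $n\gtrsim k^{m+2s}$ and $2s>m\ge\nu_{\rm CAN}$. So (2) applies to canonicalization. Together with Theorem 4(b) for group averaging, it gives

$$R_{\rm CAN}-R_{\rm GA}\le(1+\delta/2)\sigma^2\Delta p/n-\Delta a<0.\qquad∎$$

*Proof of Corollary 7.* For the upper bounds, choose

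$$k\asymp\min\big\{n^{1/(2s+m)},\ (n/\log n)^{1/(m+\nu)}\big\},$$

with a constant small enough that $n\ge Ck^{m+\nu}\log k$. Then $T\le1$. The last sentence of Theorem 4(a) bounds the error by $C(k^{-2s}+k^m/n)\le Ck^{-2s}$, which gives both upper bounds.

For the lower bounds, fix any admissible $k$. For a large constant $C$ we have $\dim\mathcal F_{\rm GA}^{Ck}>p$, so this space contains a unit vector orthogonal to $V_k$. Its $H^s$ norm is $O(k^s)$. After rescaling it, Theorem 4(b) shows that the worst-case error is at least

$$c\Big(k^{-2s}+\frac{k^m+e^{cT}}n\Big).$$

This is always at least $cn^{-2s/(2s+m)}$.

Now let $2s\le\nu$, so that $\nu\ge1$. If $e^{cT}\ge n$, the displayed bound is at least a constant. Otherwise $T\le C\log n$, so $k^{m+\nu}\le Cn\log^\nu n$. The term $k^{-2s}$ then gives the claim. ∎
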